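\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\tg}[1]{\mathsf{#1}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}

\title{Order-Independent Compilation of Preferences into Polynomial-Size
Extended Logic Programs Takes $\Theta(m\log m)$ Tags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many \emph{tags}, that is, new literals in rule heads, are
needed to compile preferences among $m$ rules into an extended logic program
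when the preference order is supplied only afterwards, as a set of facts. The
translations of Delgrande, Schaub, and Tompits can be used in this way and have
$\Theta(m^2)$ tags. For each of the three static strategies that they treat, we
show that the worst-case optimum for output of polynomial size, without
disjunction or aggregates, is $\Theta(m\log m)$. The lower bound is
unconditional and allows arbitrary recursion and arbitrarily long rules. It
holds already for a stratified program with one answer set and for orders of
height two. We obtain it from a stronger statement. For fixed $\varepsilon>0$,
any such compilation of this program with at most $m^{2-\varepsilon}$ tags must
use $2^{\Omega(m\log m)}$ different truth assignments to its tags as the order
varies. Hence, if the selected answer set is to determine the tags, as it
determines the control atoms of the original translation, then polynomial size
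requires $m^{2-o(1)}$ tags.
\end{abstract}

\section{Introduction}

The rules of a knowledge base and the priorities among them often come from
different sources. One set of regulations may be ranked differently by
different authorities, and one catalogue of defaults may serve many users with
different wishes. It is then natural to translate the rules once and to treat
their order as data.

The framework of Delgrande, Schaub, \& Tompits (2003) supports this. It
translates a logic program with preferences into an ordinary extended logic
program, which reads the order from atoms $r\prec s$ and enforces it by means
of new atoms, called tags. Three kinds of tags are attached to single rules.
They record that a rule is applied, that it is blocked, and that it may be
considered. A fourth kind, $\tg{rdy}(r,s)$, says that $r$ need not wait for
$s$. It is attached to \emph{pairs} of rules, and so a program with $m$ rules
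receives more than $m^2$ tags.

To see what these tags accomplish, consider the program
\[
\begin{array}{lcl@{\qquad\qquad}lcl}
f_1&=&a_1\leftarrow & d_1&=&\neg a_1\leftarrow\naf a_1\\
f_2&=&a_2\leftarrow & d_2&=&\neg a_2\leftarrow\naf a_2\,.
\end{array}
\]
Its only answer set is $\{a_1,a_2\}$. The preference $f_2<d_1$ demands that
$d_1$ be defeated before $f_2$ is applied, so $a_1$ must be derived before
$a_2$. The preference $f_1<d_2$ demands the opposite. Either can be met, but
together they leave no preferred answer set. In larger programs such a
deadlock may run through any number of rules. The compiled program has to
detect it, whichever order it is given.

We ask how far the number of tags can be reduced. We keep the output polynomial
in size and within the class of extended logic programs, but we make no
assumption on how it works. For the strategy of Delgrande \emph{et al.}, and
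equally for those of Wang, Zhou, \& Lin (2000) and Brewka \& Eiter (1999), the
answer is as follows.
\begin{enumerate}
\item[(i)] It suffices to use $O(m\log m)$ tags, and in the worst case
  $\Omega(m\log m)$ are necessary. In particular, no fixed number of tags per
  rule is enough.
\item[(ii)] In the original translation, the truth values of the four kinds of
  tags depend only on the selected answer set. Any compilation whose tags have
  this property needs $m^{2-o(1)}$ of them in the worst case.
\item[(iii)] More generally, for each fixed $\varepsilon>0$, using at most
  $m^{2-\varepsilon}$ tags forces them to carry $\Omega(m\log m)$ bits about
  the order in the worst case. Up to a constant factor, this is the
  information in a complete ranking of the rules.
\end{enumerate}
The upper bound adapts the familiar technique of level numberings. Our main
contribution is the lower bound~(iii), from which the other two follow. It
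needs no complexity-theoretic hypothesis, and the hard program is simply the
above example with more atoms.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:frame} says what we
mean by a compilation. Section~\ref{sec:upper} gives the translation with
$O(m\log m)$ tags, and Section~\ref{sec:lower} gives the lower bounds. Earlier
work is considered in Section~\ref{sec:other} and remaining questions in
Section~\ref{sec:disc}. Proofs are collected in the appendix.

\section{Definitions and Notation}\label{sec:def}

We use propositional extended logic programs (Gelfond \& Lifschitz, 1991). A
\emph{literal} is an atom $A$ or its classical negation $\neg A$. A
\emph{rule} $r$ has the form
\[
L_0\leftarrow L_1,\dots,L_i,\naf L_{i+1},\dots,\naf L_j ,
\]
with $\head(r)=L_0$, $\body^+(r)=\{L_1,\dots,L_i\}$, and
$\body^-(r)=\{L_{i+1},\dots,L_j\}$. A \emph{constraint} is a rule without a
head. A \emph{program} is a finite set of rules. We write $\head(P)$ for the
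set of heads of a program $P$, and $\|P\|$ for its \emph{size}, the number of
occurrences of literals in it. Sets of atoms are identified with sets of facts.
The symbol $\log$ denotes the binary logarithm.

A set $Y$ of literals \emph{satisfies the body} of $r$ if
$\body^+(r)\subseteq Y$ and $\body^-(r)\cap Y=\emptyset$. It \emph{violates}
$r$ if, in addition, $r$ is a constraint or $\head(r)\notin Y$. A
\emph{derivation} of $Y$ is a sequence of rules whose heads list $Y$ without
repetition, such that $Y$ satisfies every body and every positive body consists
of earlier heads. We consider consistent answer sets only, and use their
standard characterisation (cf.\ Fages, 1994): a consistent set $Y$ is an
\emph{answer set} of $P$ iff it violates no rule of $P$ and has a derivation by
rules of $P$.

A \emph{statically ordered program} $(\Pi,<)$ consists of a program $\Pi$
without constraints and a strict partial order on $\Pi$. Here $r<s$ means that
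$s$ has priority over $r$. Let $X$ be an answer set of $\Pi$. Its
\emph{generating rules} are those whose body $X$ satisfies; we denote their set
by $\Gamma$. For $S\subseteq X$, we call a rule $r\in\Pi$
\begin{itemize}
\item \emph{$\sD$-settled} by $S$ if $\body^+(r)\not\subseteq X$, or
  $\body^-(r)\cap S\neq\emptyset$, or both $r\in\Gamma$ and
  $\body^+(r)\subseteq S$;
\item \emph{$\sW$-settled} by $S$ if it is $\sD$-settled by $S$, or
  $\head(r)\in S$;
\item \emph{$\sB$-settled} by $S$ if $\body^+(r)\not\subseteq X$, or
  $\body^-(r)\cap S\neq\emptyset$, or $\head(r)\in X$.
\end{itemize}
Each property persists when $S$ is enlarged within $X$. From now on, $\sigma$
is any of $\sD$, $\sW$, and $\sB$.

\begin{definition}\label{def:pref}
Let $(\Pi,<)$ be a statically ordered program and let $X$ be an answer set of
$\Pi$.

Then, $X$ is \emph{$\sigma$-preferred} if $\Gamma$ has an enumeration
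$r_1,\dots,r_p$ such that, for all $i,j$ and with
$H_i=\{\head(r_1),\dots,\head(r_{i-1})\}$:
\begin{enumerate}
\item $r_i<r_j$ implies $j<i$;
\item $r_i$ is $\sigma$-settled by $H_i$; and
\item every $r\in\Pi\setminus\Gamma$ with $r_i<r$ is $\sigma$-settled by $H_i$.
\end{enumerate}
\end{definition}

This restates the three static notions of order preservation in Sections~4,
4.3, and~5.2 of Delgrande \emph{et al.}\ (2003). The last two are the
characterisations by Schaub \& Wang (2001) of the strategies of Wang
\emph{et al.}\ (2000) and Brewka \& Eiter (1999).

\section{From Fixed Orders to Orders as Facts}\label{sec:frame}

Let $\mathcal L_\Pi$ be the set of literals over the atoms of $\Pi$. For
$r,s\in\Pi$ let $r\prec s$ be a new atom, and for an order $<$ put
$F_<=\{r\prec s\mid r<s\}$.

\begin{definition}\label{def:comp}
Let $\Pi$ be a program without constraints.

Then, a program $P$ is an \emph{order-independent $\sigma$-compilation} of
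$\Pi$, or a \emph{$\sigma$-compilation} for short, if for every strict partial
order $<$ on $\Pi$, the $\sigma$-preferred answer sets of $(\Pi,<)$ are exactly
the sets $Y\cap\mathcal L_\Pi$ with $Y$ an answer set of $P\cup F_<$.

The \emph{tags} of $P$ are the literals in $\head(P)\setminus\mathcal L_\Pi$.
A \emph{trace} of $P$ is a set $Y\cap\head(P)$, where $Y$ is an answer set of
$P\cup F_<$ for some order $<$. We call $P$ \emph{rigid} if the trace is
determined by $Y\cap\mathcal L_\Pi$, regardless of the order.
\end{definition}

Note that $P$ need not contain the rules of $\Pi$, treat them one at a time, or
be efficiently computable from them. Preference atoms that $P$ merely reads are
not tags. Preference literals occurring in its heads are tags, since they could
be used for control like any other literal.

The translation $\mathcal T$ of Delgrande \emph{et al.}\ (2003) provides a
$\sD$-compilation. For $\Pi=\{r_1,\dots,r_m\}$ it lets a rule $r$ become
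applied, $\tg{ap}(r)$, or blocked, $\tg{bl}(r)$, only after $\tg{ok}(r)$ has
been derived from
\[
\begin{array}{rcl@{\qquad}rcl}
\tg{ok}(r)&\leftarrow&\tg{rdy}(r,r_1),\dots,\tg{rdy}(r,r_m)&
\tg{rdy}(r,s)&\leftarrow&(r\prec s),\tg{ap}(s)\\
\tg{rdy}(r,s)&\leftarrow&\naf(r\prec s)&
\tg{rdy}(r,s)&\leftarrow&(r\prec s),\tg{bl}(s)\,.
\end{array}
\]
Its rules for transitivity and antisymmetry can be deleted when the input is
already a strict partial order. What remains has at most $m^2+3m$ tags, and it
is rigid. Indeed, every answer set contains all $\tg{ok}$ atoms, and hence all
$\tg{rdy}$ atoms, while $\tg{ap}$ and $\tg{bl}$ record which rules are
generating. The order thus affects the sequence in which the tags are derived,
but not their final values. The translations for $\sW$ and $\sB$ in the same
paper use the same $m^2$ atoms $\tg{rdy}(r,s)$.

\section{Compiling with Rankings}\label{sec:upper}

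We can save tags by storing the stage at which each rule is considered.

\begin{definition}\label{def:rank}
Let $(\Pi,<)$ be a statically ordered program and let $X$ be an answer set of
$\Pi$. For $\lambda:\Pi\to\{0,1,\dots\}$ and any integer $i$, put
$S_i=\{\head(s)\mid s\in\Gamma,\ \lambda(s)<i\}$.

Then, $\lambda$ is a \emph{$\sigma$-ranking} for $X$ if, for all $r,s\in\Pi$:
\begin{enumerate}
\item[(R1)] $r<s$ implies $\lambda(s)<\lambda(r)$; and
\item[(R2)] $r$ is $\sigma$-settled by $S_{\lambda(r)}$.
\end{enumerate}
It is \emph{canonical} if, moreover, for all $r\in\Pi$:
\begin{enumerate}
\item[(R3)] $\lambda(r)=0$, or $r$ is not $\sigma$-settled by
  $S_{\lambda(r)-1}$, or $r<s$ for some $s$ with $\lambda(s)=\lambda(r)-1$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:rank}
Let $(\Pi,<)$ be a statically ordered program with $m$ rules and let $X$ be an
answer set of $\Pi$.

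Then, $X$ is $\sigma$-preferred iff it has a $\sigma$-ranking. In this case it
has exactly one canonical $\sigma$-ranking, whose values are less than $m$.
\end{proposition}

\subsection{Encoding}

Let $m\ge2$ and $k=\lceil\log m\rceil$. We represent the $k$ binary digits of
$\lambda(r)$ by atoms $\tg{one}(r,j)$ and $\tg{zero}(r,j)$, for $0\le j<k$.

A rule with a bracketed comparison of $\lambda(r)$ and $\lambda(s)$ in its body
abbreviates a set of rules, as follows. For each value of $\lambda(r)$, the
admissible values of $\lambda(s)$ form an interval. This interval is a union of
at most $2k$ sets, each given by fixing some leading digits. We take one rule
for each value and each of these sets, and replace the bracket by the
corresponding digit atoms. This yields $O(m\log m)$ rules with at most $2k$
digit atoms each, and requires no further tags.

\begin{definition}\label{def:C}
The program $\mathcal C_\sD(\Pi)$ consists of $\Pi$ and the following rules,
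for $r,s\in\Pi$, $0\le j<k$, and $d\in\{0,1\}$:
\[
\begin{array}{rcll}
\tg{one}(r,j)&\leftarrow&\naf\tg{zero}(r,j)\\
\tg{zero}(r,j)&\leftarrow&\naf\tg{one}(r,j)\\[1ex]
\tg{ap}(r)&\leftarrow&\body(r)\\
\tg{old}_d(r)&\leftarrow&\tg{ap}(s),[\lambda(s)<\lambda(r)-d]
  &\text{if }\head(s)=\head(r)\\
\tg{def}_d(r)&\leftarrow&\tg{ap}(s),[\lambda(s)<\lambda(r)-d]
  &\text{if }\head(s)\in\body^-(r)\\
\tg{late}_d(r)&\leftarrow&\tg{ap}(s),\naf\tg{old}_0(s),[\lambda(s)\ge\lambda(r)-d]
  &\text{if }\head(s)\in\body^+(r)\\[1ex]
\tg{open}_d(r)&\leftarrow&\tg{ap}(r),\tg{late}_d(r)\\
\tg{open}_d(r)&\leftarrow&\body^+(r),\naf\tg{ap}(r),\naf\tg{def}_d(r)\\[1ex]
\tg{low}(r)&\leftarrow&\tg{zero}(r,0),\dots,\tg{zero}(r,k-1)\\
\tg{low}(r)&\leftarrow&\tg{open}_1(r)\\
\tg{low}(r)&\leftarrow&(r\prec s),[\lambda(s)=\lambda(r)-1]\\[1ex]
&\leftarrow&(r\prec s),[\lambda(s)\ge\lambda(r)]\\
&\leftarrow&\tg{open}_0(r)\\
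&\leftarrow&\naf\tg{low}(r)\,.
\end{array}
\]
For $\mathcal C_\sW(\Pi)$, add $\naf\tg{old}_d(r)$ to the bodies of both rules
for $\tg{open}_d(r)$. For $\mathcal C_\sB(\Pi)$, replace these two rules by
\[
\tg{open}_d(r)\leftarrow\body^+(r),\naf\head(r),\naf\tg{def}_d(r)\,.
\]
\end{definition}

The atom $\tg{open}_d(r)$ says that $r$ is not settled by $S_{\lambda(r)-d}$.
The three constraints express (R1), (R2), and (R3).

\subsection{Formal Elaboration}

\begin{theorem}\label{thm:upper}
Let $\Pi$ be a program without constraints that has $m\ge2$ rules.

Then, $\mathcal C_\sigma(\Pi)$ is a $\sigma$-compilation of $\Pi$ of size
$O(\|\Pi\|+m^3\log^2m)$, with at most $m(2\lceil\log m\rceil+10)$ tags and at
most $(2m)^m$ traces. For every order $<$, each $\sigma$-preferred answer set
of $(\Pi,<)$ arises from exactly one answer set of
$\mathcal C_\sigma(\Pi)\cup F_<$.
\end{theorem}

\subsection{Variations}

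In two simpler situations the logarithmic factor can be avoided. First, the
order may be known to the compiler. In the static variant $\mathcal T'$ of
Delgrande \emph{et al.}\ (2003, Section~4.1), the bodies of the rules for
$\tg{rdy}(r,s)$ do not depend on $r$, so these atoms can be merged into one per
rule $s$. Second, the order may be unknown but total. It then serves as its own
ranking.

\begin{proposition}\label{prop:total}
Let $\Pi$ be a program without constraints that has $m$ rules.

Then, some program of size $O(\|\Pi\|+m^2)$ with at most $5m$ tags meets the
condition of Definition~\ref{def:comp} for all total orders on $\Pi$.
\end{proposition}

\section{Lower Bounds for Partial Orders}\label{sec:lower}

\subsection{The Programs}

Let $V=\{1,\dots,n\}$, and let $\Pi_n$ consist of the $m=2n$ rules
\[
f_v\;=\;a_v\leftarrow\qquad\text{and}\qquad
d_v\;=\;\neg a_v\leftarrow\naf a_v\qquad(v\in V).
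\]
This program is stratified, and its only answer set is
$X_n=\{a_1,\dots,a_n\}$. By a \emph{graph} we mean a set $G$ of ordered pairs
of distinct elements of $V$. It determines the relation
\[
{<_G}\;=\;\{(f_v,d_u)\mid(u,v)\in G\}\,.
\]
No rule occurs both on the left and on the right. Hence $<_G$ is a strict
partial order of height at most two, even if $G$ has cycles.

\begin{proposition}\label{prop:acyc}
Let $G$ be a graph on $V$.

Then, $X_n$ is a $\sigma$-preferred answer set of $(\Pi_n,<_G)$ iff $G$ is
acyclic.
\end{proposition}

Represent each pair $(u,v)$ by an atom $e_{uv}$, so that a graph is a set of
facts. We call a program $Q$ an \emph{acyclicity test} on $n$ vertices if, for
every graph $G$, the program $Q\cup G$ has an answer set iff $G$ is acyclic.
Its \emph{traces} are the sets $Y\cap\head(Q)$, where $Y$ is an answer set of
some $Q\cup G$. By Proposition~\ref{prop:acyc}, every $\sigma$-compilation of
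$\Pi_n$ is an acyclicity test, with $f_v\prec d_u$ in the role of $e_{uv}$.

\subsection{Formal Elaboration}

The following is our central technical result.

\begin{theorem}\label{thm:test}
Let $0<\varepsilon\le1$ and $\gamma=2^{-22}\varepsilon^3$. Let $n$ be
sufficiently large in terms of $\varepsilon$, and let $1\le c\le\gamma\log n$.
Let $Q$ be an acyclicity test on $n$ vertices with at most $n^c$ rules and with
$|\head(Q)|\le n^{2-\varepsilon}$.

Then, $Q$ has at least $2^{\gamma n(\log n)/c^2}$ traces.
\end{theorem}

Let us describe the idea. After fixing most pairs at random, we may assume that
each rule inspects the remaining pairs at no more than $w=O(c/\varepsilon)$
vertices. We then consider graphs built around a path $t_1\to\dots\to t_q$.
Many vertices $u$ each send a private path of length $2w$ to a vertex
$t_{\tau(u)}$, and receive random edges from the vertices $t_i$ with
$i<\tau(u)$. An edge from any other $t_i$ to $u$ would close a cycle.

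A derivation can follow all the private paths. But it has too few rules to
mention the absence of all the dangerous edges. Most of these, including many
just beyond $\tau(u)$, must therefore be excluded by a single rule that becomes
violated. Such a rule cannot see a whole private path, so it can locate
$\tau(u)$ only with help from the trace. We show that this costs
$\Omega((\varepsilon\log n)/w)$ bits for an average $u$.

For compilations of preferences, we obtain the following.

\begin{theorem}\label{thm:main}
Let $c\ge1$ and $0<\varepsilon\le1$.

Then, there is a $\delta>0$ such that, for all sufficiently large $m=2n$, every
$\sigma$-compilation of $\Pi_n$ with at most $m^c$ rules and at most
$m^{2-\varepsilon}$ tags has at least $2^{\delta m\log m}$ traces.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $c\ge1$ and $0<\varepsilon\le1$ be fixed. Let $m=2n$ be sufficiently large,
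and let $P$ be a $\sigma$-compilation of $\Pi_n$.

Then, with implied constants depending only on $c$:
\begin{enumerate}
\item if $P$ has at most $m^c$ rules, it has $\Omega(m\log m)$ tags;
\item if $P$ has at most $m^c$ rules and is rigid, it has more than
  $m^{2-\varepsilon}$ tags; and
\item if $P$ has at most $cm$ tags, it has $m^{\Omega(\sqrt{\log m})}$ rules.
\end{enumerate}
\end{corollary}

Among order-independent compilations of polynomial size, $\mathcal C_\sigma$
thus has the least possible worst-case number of tags, up to a constant factor.
Among the rigid ones, the exponent $2$ of $\mathcal T$ cannot be lowered.

\subsection{Extension to Programs with Variables}

In an implementation, the control rules are written once, with variables
ranging over names of rules. The predicates $\tg{ok}$, $\tg{ap}$, and $\tg{bl}$
are then unary, while $\tg{rdy}$ is binary. Some predicate of higher arity is
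unavoidable, however much information about the rules is precomputed.

\begin{corollary}\label{cor:arity}
Let $Z$ be a fixed function-free program with variables, all of whose head
predicates have arity at most one. For each $n$, let $D_n$ be any set of facts
over $O(n)$ constants, whose predicates differ from $\prec$ and from the head
predicates of $Z$.

Then, for all sufficiently large $n$, there is an order $<$ for which exactly
one of the following holds: $Z\cup D_n\cup F_<$ has an answer set;
$(\Pi_n,<)$ has a $\sigma$-preferred answer set.
\end{corollary}

\section{Other Encodings and Lower Bounds}\label{sec:other}

The translations of Delgrande \emph{et al.}\ (2003), including that of Schaub
\& Wang (2001) for $\sW$, are the closest earlier work. Eiter, Faber, Leone, \&
Pfeifer (2003) give meta-interpreters for the same three strategies, which read
both the rules and the preferences as facts. These papers establish correctness
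and polynomial size. We are not aware of an earlier superlinear lower bound on
the number of tags of an order-independent compilation.

The ideas in Section~\ref{sec:upper} come from translations of logic programs
into other formalisms. Janhunen (2006) uses level numberings written in binary,
with a minimality condition that makes them unique. Niemel\"a (2008) develops
the related level rankings. We rank rules and take the preference order into
account. Encodings of acyclicity itself are studied by Gebser, Janhunen, \&
Rintanen (2020), who use answer set programming as their main language.
Clausal encodings, among them ones that number the vertices, are compared by
Janota, Grigore, \& Manquinho (2017), and Rankooh \& Rintanen (2022) give
encodings suited to sparse graphs. Theorem~\ref{thm:test} complements these
constructions in the case where every edge is possible.

For propositional formulas, Emdin, Kulikov, Mihajlin, \& Slezkin (2022) prove
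trade-offs between the numbers of clauses and of auxiliary variables in
encodings of parity. They fix the auxiliary variables and apply the
satisfiability coding lemma of Paturi, Pudl\'ak, \& Zane (1999). We follow this
plan, and the random ordering in Lemma~\ref{lem:rows} is taken from the proof
of the coding lemma. Two further ingredients are needed. First, fixing the
trace of a logic program does not leave a set of clauses, because the trace
must also have a derivation. Second, the coding lemma gains at most one bit for
each critical variable, whereas Lemma~\ref{lem:row} gains $\Omega(\log n)$ bits
from a single critical edge. Random restrictions, as in Lemma~\ref{lem:restr},
go back to Ajtai (1983) and Furst, Saxe, \& Sipser (1984). Changing one edge of
a random graph in order to defeat a guessed colouring is the method of Ajtai \&
Fagin (1990).

Lifschitz \& Razborov (2006) and Hecher (2022) prove lower bounds for
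translating logic programs into propositional formulas, concerning size without
new atoms and treewidth, respectively. Both results rest on
complexity-theoretic hypotheses. In our setting the target is itself a logic
program, which can express reachability from a given vertex with one atom per
vertex.

\section{Discussion}\label{sec:disc}

\subsection{Further Issues}

The lower bounds use only the existence of answer sets, and only on the ordered
programs $(\Pi_n,<_G)$. They therefore hold for every strategy that satisfies
Proposition~\ref{prop:acyc}, and so for every strategy between $\sD$ and $\sB$.
They also apply to a translation for a dynamic extension of such a strategy,
provided that it accepts added preference facts unchanged and that derived
preference literals are counted as tags. Our upper bound is stated for static
orders only.

Two questions remain open. The constant in the first part of
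Corollary~\ref{cor:main} decreases like $1/c^2$, and we do not know its true
dependence on $c$. In particular, we do not know whether $O(m)$ tags suffice at
quasi-polynomial size. Also, the proof does not cover targets with disjunction,
aggregates, or nested expressions. It relies on derivations by few rules, each
having a conjunction of literals and weakly negated literals as its body.

\subsection{Concluding Remarks}

An order-independent compilation must verify that the rules can be considered
in some admissible sequence. The original translation leaves this sequence
implicit in a derivation, and uses quadratically many tags to do so. A ranking
writes it down, and uses $O(m\log m)$ tags. For extended logic programs of
polynomial size, we have shown that one of these two costs must essentially be
paid in the worst case: either there are nearly quadratically many tags, or
they hold $\Omega(m\log m)$ bits about the order.

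\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:upper}}

We omit the prefix $\sigma$ throughout.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
\emph{If part.} Given a ranking $\lambda$, enumerate $\Gamma$ by non-decreasing
$\lambda$. Condition~1 of Definition~\ref{def:pref} follows from (R1). Since
$S_{\lambda(r_i)}\subseteq H_i$, Condition~2 follows from (R2). If $r_i<r$,
then $S_{\lambda(r)}\subseteq S_{\lambda(r_i)}\subseteq H_i$, which gives
Condition~3.

\emph{Only-if part.} Let $r_1,\dots,r_p$ be as in Definition~\ref{def:pref}.
For $r\notin\Gamma$, let $i(r)$ be the least $i$ with $r_i<r$, or $p+1$ if
there is none. Insert $r$ just before $r_{i(r)}$, or at the end if $i(r)=p+1$.
Among rules inserted at the same place, put greater ones first. Let
$\lambda(r)\in\{0,\dots,m-1\}$ be the position of $r$ in the resulting list.

For (R1), let $r<s$. If both rules are generating, use Condition~1. If $r=r_i$
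and $s\notin\Gamma$, then $i(s)\le i$. If $r\notin\Gamma$ and $s=r_j$, then
either $i(r)=p+1$ or $r_{i(r)}<r<r_j$; in both cases $j<i(r)$. If neither rule
is generating, then $i(s)\le i(r)$ by transitivity. So $s$ always precedes $r$.

For generating rules, (R2) is Condition~2, and for rules with $i(r)\le p$ it
follows from Condition~3. For the remaining rules we have $S_{\lambda(r)}=X$,
and $X$ settles every non-generating rule.

\emph{Existence of a canonical ranking.} Start from the ranking just
constructed. If $r$ fails (R3), decrease $\lambda(r)$ by one. This preserves
(R1), since no greater rule has the new value. It preserves (R2), since the
sets $S_i$ can only grow and $r$ was already settled at the new value. The
process terminates in a canonical ranking with values less than $m$.

\emph{Uniqueness.} Let $\lambda$ be canonical and $i\ge0$. We claim that
$\lambda(r)\le i$ iff $r$ is settled by $S_i$ and $\lambda(s)<i$ for all $s$
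with $r<s$. The forward direction follows from (R1) and (R2). Conversely, if
the right-hand side holds and $\lambda(r)-1\ge i$, then all three alternatives
in (R3) fail. Thus $\{r\mid\lambda(r)<i\}$ determines
$\{r\mid\lambda(r)\le i\}$, and $\lambda$ is unique by induction on $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an order $<$ and disregard the constraints at first. Apart from $\Pi$ and
the rules for the digits, the program is non-recursive, and the added rules
have no head in $\mathcal L_\Pi$. By splitting (Lifschitz \& Turner, 1994), its
answer sets correspond one-to-one to the pairs $(X,\lambda)$, where $X$ is an
answer set of $\Pi$ and $\lambda:\Pi\to\{0,\dots,2^k-1\}$.

In the answer set for $(X,\lambda)$, the atom $\tg{ap}(r)$ holds iff
$r\in\Gamma$. Put $S=S_{\lambda(r)-d}$. Then $\tg{old}_d(r)$ holds iff
$\head(r)\in S$, and $\tg{def}_d(r)$ holds iff $\body^-(r)\cap S\ne\emptyset$.
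Each $L\in X$ is the head of a generating rule. Among these rules, the ones for
which $\tg{old}_0$ is false are those with the least value of $\lambda$. Hence,
for $r\in\Gamma$, the atom $\tg{late}_d(r)$ holds iff
$\body^+(r)\not\subseteq S$.

It follows, for each of the three strategies, that $\tg{open}_d(r)$ holds iff
$r$ is not settled by $S$. So $\tg{low}(r)$ holds iff $r$ satisfies (R3), and
the constraints retain exactly the pairs in which $\lambda$ is a canonical
ranking for $X$. Since $2^k\ge m$, Proposition~\ref{prop:rank} gives
correctness and uniqueness.

There are at most $2k+10$ tags per rule. All atoms $\tg{low}(r)$ are true in a
trace, so a trace is determined by $X$ and $\lambda$. There are at most $2^m$
choices for $X$ and $m^m$ for $\lambda$. Finally, $O(m^2)$ rules contain a
bracket, and each expands to size $O(m\log^2m)$. The other rules have total
size $O(\|\Pi\|+m\log m)$.
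\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:total}]
If $<$ is total, then functions satisfying (R1) exist, and each of them has
$\lambda(s)<\lambda(r)$ iff $r<s$. Keep $\Pi$, the rules for $\tg{ap}$,
$\tg{old}_0$, $\tg{def}_0$, $\tg{late}_0$, and $\tg{open}_0$, and the
constraints $\leftarrow\tg{open}_0(r)$. Replace $[\lambda(s)<\lambda(r)]$ by
$r\prec s$, and $[\lambda(s)\ge\lambda(r)]$ by $\naf(r\prec s)$. By the
previous proof, the resulting program retains exactly the answer sets of $\Pi$
for which (R2) holds. Now apply Proposition~\ref{prop:rank}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:acyc}]
The generating rules are the facts $f_v$. They are pairwise incomparable and
are settled by every set. The rule $d_u$ has an empty positive body and its
head is not in $X_n$. So, under each strategy, it is settled by
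$S\subseteq X_n$ iff $a_u\in S$. Definition~\ref{def:pref} therefore asks for
an enumeration in which $f_u$ precedes $f_v$ whenever $(u,v)\in G$. One exists
iff $G$ is acyclic.
\end{proof}

For Theorem~\ref{thm:test} we need three lemmata. The first two concern bit
strings only. A \emph{pattern} is a conjunction of conditions, each prescribing
the value of one entry of a string or matrix. A string or matrix \emph{matches}
the pattern if it meets all these conditions. Fix positive integers $q$,
$\ell$, and $w$. For $z\in\{0,1\}^q$ and $1\le\tau\le q$, put
\[
z[\tau]=(z_1,\dots,z_{\tau-1},0,\dots,0)\in\{0,1\}^q .
\]
The \emph{window} of $\tau$ is the set of all $i\le q$ with
$\tau\le i<\tau+\ell$. Given a set $\Psi$ of patterns, we call $\tau$
\emph{tight} for $z$ if $z[\tau]$ matches no pattern in $\Psi$, but changing
some entry in the window of $\tau$ to $1$ produces a match.

\begin{lemma}\label{lem:row}
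Let every pattern in $\Psi$ involve at most $w$ entries. Let
$z\in\{0,1\}^q$ and $\tau\in\{1,\dots,q\}$ be uniform and independent.

Then, $\tau$ is tight for $z$ with probability at most $2^w\ell/q$.
\end{lemma}

\begin{proof}
Whether a given $\tau$ is tight depends only on $z_1,\dots,z_{\tau-1}$. If it
is tight, choose a witnessing entry $i$ and pattern $\psi$, depending only on
$\tau$ and these bits. The conditions of $\psi$ on entries below $\tau$ hold in
$z$. Its conditions on entries beyond $i$ all prescribe $0$. Call a tight
$\tau$ \emph{final} if $z$ itself matches $\psi$. Since $\psi$ is satisfiable
and involves at most $w$ entries, we have, for each fixed $\tau$,
\[
\Pr_z[\tau\text{ is final}]\ge2^{-w}\Pr_z[\tau\text{ is tight}]\,.
\]

Suppose that $\tau$ is final and $\tau'\ge\tau+\ell$. The string $z[\tau']$
agrees with $z$ below $\tau'$, and is $0$ from $\tau'$ on. Since $\tau'>i$, it
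matches $\psi$, and so $\tau'$ is not tight. Hence each $z$ has at most $\ell$
final values. Summing the displayed inequality over $\tau$ gives
$\sum_\tau\Pr_z[\tau\text{ is tight}]\le2^w\ell$.
\end{proof}

Now consider $R$ rows $u$, each with a string $z_u\in\{0,1\}^q$ and a number
$\tau(u)\in\{1,\dots,q\}$. Let $x$ be the matrix with rows
$x_u=z_u[\tau(u)]$. Given a set $\Phi$ of patterns on such matrices, call row
$u$ \emph{critical} if changing some entry $x_{u,i}$, with $i$ in the window of
$\tau(u)$, to $1$ produces a matrix that matches a pattern in $\Phi$.

\begin{lemma}\label{lem:rows}
Let every pattern in $\Phi$ involve at most $w$ rows, and at most $w$ entries
of each row. Let $p=2^w\ell/q\le1$, and let all $z_u$ and $\tau(u)$ be uniform
and independent.

Then, the probability that $x$ matches no pattern in $\Phi$ and has at least
$a$ critical rows is at most $2^Rp^{a/w}$.
\end{lemma}

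\begin{proof}
Fix an ordering $\omega$ of the rows. For a row $u$, take the patterns whose
last row under $\omega$ is $u$ and whose conditions on earlier rows hold in
$x$. Let $\Psi_u$ consist of their restrictions to row $u$. This set depends
only on the earlier rows. Let $J_\omega$ be the number of rows $u$ such that
$\tau(u)$ is tight for $z_u$ with respect to $\Psi_u$.

By Lemma~\ref{lem:row}, each row is counted with probability at most $p$,
whatever the strings and numbers of the earlier rows are. So it contributes to
$p^{-J_\omega}$ a factor whose conditional expectation is at most
$1+p\cdot p^{-1}=2$. Hence $\E[p^{-J_\omega}]\le2^R$ for every $\omega$.

Let $A$ be the event in the statement, and fix an outcome in $A$. For each
critical row $u$ choose a witnessing pattern. It involves $u$, because $x$ does
not match it. If $\omega$ is uniformly random, then $u$ is the last row of this
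pattern with probability at least $1/w$. In that case $u$ is counted by
$J_\omega$: the changed row matches a member of $\Psi_u$, while $x_u$ matches
none, since $x$ matches no member of $\Phi$. Thus
$\E_\omega[J_\omega]\ge a/w$, and convexity gives
$\E_\omega[p^{-J_\omega}]\ge p^{-a/w}$. Averaging over all outcomes yields
$\Pr[A]\,p^{-a/w}\le2^R$.
\end{proof}

From here until the end of the proof of Theorem~\ref{thm:test}, let
$\varepsilon$, $n$, and $c$ be as in that theorem, and put
\[
\eta=\varepsilon/4,\qquad b=\lceil n^\eta\rceil,\qquad
w=2\lceil4c/\eta\rceil .
\]
The bounds on $c$ give
\begin{equation}\label{eq:w}
w\le34c/\varepsilon\le(\eta\log n)/48 .
\end{equation}
All estimates for large $n$ below are uniform in $c$.

A \emph{restriction} partitions $V$ into a set of \emph{sources}, a set of
\emph{sinks}, and $b$ \emph{blocks}. It also specifies a graph $G_0$, each of
whose edges leads from a source into a block or from a block to a sink. A pair
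is \emph{inner} if both its vertices lie in the same block. A graph
\emph{extends} $G_0$ if it consists of $G_0$ and inner pairs. Every cycle of
such a graph lies within a block.

A rule \emph{mentions} $(u,v)$ if $e_{uv}$ occurs in its body. It is
\emph{dead} if its body contains $e_{uv}$ for a non-inner pair outside $G_0$,
or $\naf e_{uv}$ for a pair in $G_0$. Otherwise it is \emph{live}. A set whose
edge atoms form a graph extending $G_0$ can satisfy the bodies of live rules
only.

\begin{lemma}\label{lem:restr}
Let $Q$ be a program with at most $3n^c$ rules.

Then, there is a restriction such that every block has at least $n/(6b)$
vertices and, for each live rule, the inner pairs that it mentions have at most
$w$ vertices altogether.
\end{lemma}

\begin{proof}
Make each vertex independently a source with probability $1/3$, a sink with
probability $1/3$, and a member of any given block with probability $1/(3b)$.
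Toss an independent fair coin for every ordered pair. Put a pair into $G_0$ if
it is of one of the two permitted kinds and its coin shows heads. The expected
size of a block is $n/(3b)\ge n^{3/4}/6$. By the Chernoff bound, all blocks are
large enough with probability $1-o(1)$.

Let $\Delta=\lceil18(c+2)\ln n\rceil$. Then $(17/18)^\Delta\le n^{-c-2}$. Also
$\Delta=O(\log^2n)$, so $4\Delta^4\le n^{\eta/2}$ for large $n$.

Fix a rule $\rho$. Let $H$ be the undirected graph joining $u$ and $v$ whenever
$\rho$ mentions $(u,v)$ or $(v,u)$. For each edge of $H$ select one body
element responsible for it. Suppose that $u$ lies in a block. The element
selected for $\{u,v\}$ makes $\rho$ dead if $v$ has the appropriate role (sink
for the pair $(u,v)$, source for $(v,u)$) and the coin of the pair falsifies
the element. This has probability $1/6$, and depends only on the role of $v$
and on that coin.

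Call a vertex \emph{heavy} if it has at least $\Delta$ neighbours in $H$. The
probability that $\rho$ is live and some heavy vertex lies in a block is then
at most $n(5/6)^\Delta\le n^{-c-1}$. Let $H'$ be $H$ without its heavy
vertices. We distinguish two cases.
\begin{itemize}
\item $H'$ has a matching with $\Delta$ edges. Each of them independently makes
  $\rho$ dead with probability at least $(1/3)(1/6)$. So $\rho$ is live with
  probability at most $n^{-c-2}$.
\item Otherwise, the fewer than $2\Delta$ vertices of a maximal matching cover
  all edges of $H'$, and each has fewer than $\Delta$ neighbours. So the set
  $U$ of non-isolated vertices of $H'$ has at most $2\Delta^2$ elements. Reveal
  their roles one by one, and call a vertex a \emph{repeat} if it falls into
  the block of an earlier one. Each vertex is a repeat with conditional
  probability at most $|U|/b$. Hence the probability of at least $w/2$ repeats
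  is at most
  \[
  (|U|^2/b)^{w/2}\le n^{-\eta w/4}\le n^{-2c}\le n^{-c-1}.
  \]
  If no heavy vertex lies in a block, then the vertices of the inner pairs
  mentioned by $\rho$ all belong to $U$. Every block containing one of them
  contains at least two, so at least half of them are repeats. With fewer than
  $w/2$ repeats, there are thus at most $w$ such vertices.
\end{itemize}
In either case, $\rho$ fails the requirement with probability at most
$2n^{-c-1}$. The probability that some rule fails it is at most $6/n$, and so a
suitable restriction exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $K=|\head(Q)|$, and let $N$ be the number of traces of $Q$.

\paragraph{Normalisation.}
Regard each literal $\neg A$ as a new atom, and add the constraint
$\leftarrow A,\neg A$ whenever $\neg A$ is a head. Next, for each edge atom $e$
that is a head, replace $e$ throughout the program by a new atom $\hat e$, and
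add $\hat e\leftarrow e$. The result is an acyclicity test with at most $3n^c$
rules, whose heads and traces are those of $Q$ up to renaming. So we may assume
that $Q$ has at most $3n^c$ rules, no classical negation, and no edge atom in a
head. Every answer set of $Q\cup G$ then has the form $T\cup G$ for a trace
$T$. Fix a restriction as in Lemma~\ref{lem:restr}.

\paragraph{The instances.}
Put
\[
q=\Big\lfloor\frac{n}{6b(2w+1)}\Big\rfloor,\qquad R=bq,\qquad
\ell=\lfloor qn^{-\eta}\rfloor,\qquad p=2^w\ell/q .
\]
For large $n$ we have $R\ge n/(36w)$ and $\ell\ge n^{1-2\eta}/(144w)\ge1$. With
$K\le n^{2-4\eta}$ and~(\ref{eq:w}), this gives
\begin{equation}\label{eq:par}
b\ell\le R/4,\qquad w^2K/\ell\le144w^3n^{1-2\eta}\le R/4,\qquad
p\le n^{-\eta/2}.
\end{equation}

In each block choose disjoint sets $V_0,\dots,V_{2w}$ of $q$ vertices each, and
write $V_{2w}=\{t_1,\dots,t_q\}$. We suppress the index of the block. The
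vertices in the sets $V_0$ are the \emph{rows}; there are $R$ of them. A
\emph{row pair} is a pair $(t_i,u)$, where $u$ is a row in the block of $t_i$.
For $1\le j\le2w$, \emph{layer $j$} is the union of the sets
$V_{j-1}\times V_j$ over all blocks.

An \emph{instance} consists of bijections $\pi_j:V_{j-1}\to V_j$, for each
block and each $j$, and of strings $z_u\in\{0,1\}^q$, for each row $u$. We
choose all of these uniformly and independently. Define $\tau(u)$ by
$\pi_{2w}(\cdots\pi_1(u)\cdots)=t_{\tau(u)}$, and let $x_u=z_u[\tau(u)]$. The
graph $G$ of the instance consists of $G_0$ and, in each block,
\begin{itemize}
\item the edges $(t_i,t_{i+1})$ for $1\le i<q$;
\item the edges $(v,\pi_j(v))$ for $1\le j\le2w$ and $v\in V_{j-1}$; and
\item the row pairs $(t_i,u)$ with $x_{u,i}=1$.
\end{itemize}
This graph extends $G_0$. It is acyclic: in each block, list $t_1,\dots,t_q$
and insert the path $u,\pi_1(u),\dots$ of each row $u$ immediately before its
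end vertex $t_{\tau(u)}$. All inner edges then point forwards. On the other
hand, adding a row pair $(t_i,u)$ with $i\ge\tau(u)$ creates a cycle.

\paragraph{Violated rules.}
For each instance fix an answer set $Y=T\cup G$ of $Q\cup G$ and a derivation
of it. Besides the facts in $G$, the derivation contains at most $K$ rules.
They are live, so each mentions at most $w^2$ row pairs. Call the row pairs
mentioned by these rules \emph{pinned}.

Call a row $u$ \emph{good} if some pair $(t_i,u)$, with $i$ in the window of
$\tau(u)$, is not pinned. Since $\tau$ is a bijection in each block, at most
$b\ell$ rows have a window with fewer than $\ell$ elements. Of the other rows,
at most $w^2K/\ell$ fail to be good. By~(\ref{eq:par}), at least $R/2$ rows are
good.

Let $u$ be good, and let $e$ be an unpinned pair witnessing this. The graph
$G\cup\{e\}$ has a cycle, so $Y\cup\{e\}$ is not an answer set of
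$Q\cup G\cup\{e\}$. No rule of our derivation mentions $e$. Hence adding the
fact $e$ to it yields a derivation of $Y\cup\{e\}$. Consequently, $Y\cup\{e\}$
violates some rule $\rho_u$ of $Q$. This rule is live, because $G\cup\{e\}$
extends $G_0$.

\paragraph{An unseen layer.}
Every pair in layer $j$ has its second vertex in a set $V_j$. So a live rule
mentions pairs from at most $w$ of the $2w$ layers. By averaging over the good
rows, there is a $j$ such that, for at least $R/4$ good rows $u$, the rule
$\rho_u$ mentions no pair in layer $j$. Fix such a $j$ for each instance, and
call $(T,j)$ the \emph{type} of the instance.

There are at most $2wN$ types, so some type $(T,j)$ has probability at least
$1/(2wN)$. We fix this type. By averaging again, we can also fix the bijections
of all layers other than $j$, in all blocks, so that the conditional
probability of the type is still at least $1/(2wN)$. Under this condition the
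bijections $\pi_j$ remain uniform. Therefore $\tau$ is a uniform bijection from
$V_0$ onto $\{1,\dots,q\}$ in each block, independently of the other blocks and
of the strings $z_u$.

\paragraph{The patterns.}
The trace $T$ and our choices determine the truth value of every atom, except
for the row pairs and the pairs in layer $j$. Consider the live rules such that
\begin{itemize}
\item the rule mentions no pair in layer $j$;
\item it is a constraint, or its head is not in $T$; and
\item all its body elements that do not concern row pairs are true.
\end{itemize}
The remaining body elements of such a rule form a pattern on the matrix $x$,
and the rule is violated iff $x$ matches this pattern. Let $\Phi$ be the set of
these patterns. It does not depend on the remaining random choices. By
Lemma~\ref{lem:restr}, each pattern involves at most $w$ rows and at most $w$
entries of each row.

Consider an instance of type $(T,j)$ that agrees with the fixed bijections. Its
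matrix $x$ matches no pattern in $\Phi$, because $T\cup G$ violates no rule.
Each rule $\rho_u$ that avoids layer $j$ meets the three conditions above, and
its pattern shows that $u$ is critical. So $x$ has at least $R/4$ critical
rows.

\paragraph{Counting.}
If the numbers $\tau(u)$ were uniform and independent, then by
Lemma~\ref{lem:rows} these two properties of $x$ would hold with probability at
most $2^Rp^{R/(4w)}$. Our distribution arises from the independent one by
conditioning on $\tau$ being a bijection in every block. That event has
probability $(q!/q^q)^b\ge\mathrm e^{-R}$. Therefore
\[
\frac1{2wN}\le(2\mathrm e)^R\,p^{R/(4w)} .
\]
We take logarithms, and use $\log(2\mathrm e)<5/2$ and $\log(2w)\le R/2$. With
(\ref{eq:par}) and~(\ref{eq:w}) we obtain
\[
\log N\;\ge\;R\Big(\frac{\eta\log n}{8w}-3\Big)
\;\ge\;\frac{R\,\eta\log n}{16w}
\;\ge\;\frac{\eta\,n\log n}{576\,w^2}
\;\ge\;\frac{\varepsilon^3\,n\log n}{4\cdot576\cdot34^2\,c^2}\,.
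\]
Since $4\cdot576\cdot34^2<2^{22}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be such a compilation. By Proposition~\ref{prop:acyc} it is an
acyclicity test, and each of its traces as a test is a trace in the sense of
Definition~\ref{def:comp}. We have $|\mathcal L_{\Pi_n}|=m$. So, for large $n$,
the program has at most $n^{c+1}$ rules and at most
$m^{2-\varepsilon}+m\le n^{2-\varepsilon/2}$ heads. Apply
Theorem~\ref{thm:test} with $\varepsilon/2$ and $c+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $P$ have $t$ tags. Every answer set $Y$ of a program $P\cup F_<$ satisfies
$Y\cap\mathcal L_{\Pi_n}=X_n$. So $P$ has at most $2^t$ traces, and only one if
it is rigid.
\begin{enumerate}
\item By Theorem~\ref{thm:main} with $\varepsilon=1/2$, either $t>m^{3/2}$ or
  $t\ge\delta m\log m$.
\item This is immediate from Theorem~\ref{thm:main}.
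\item Let $\gamma$ be the constant of Theorem~\ref{thm:test} for
  $\varepsilon=1/2$, and put $c'=\sqrt{\gamma(\log n)/(4c)}$. For large $n$ we
  have $1\le c'\le\gamma\log n$ and $|\head(P)|\le(c+1)m\le n^{3/2}$. If $P$
  had at most $n^{c'}$ rules, that theorem would give $t\ge4cn=2cm$, contrary
  to assumption.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arity}]
Instantiate $Z$ over its own constants, those of $D_n$, and the names of the
rules of $\Pi_n$. There are $O(n)$ constants in all. Evaluate all body elements
whose predicate is neither $\prec$ nor a head predicate according to $D_n$,
deleting true elements and rules with a false element. The resulting program
has $n^{O(1)}$ rules and $O(n)$ heads, and hence $2^{O(n)}$ traces. If there
were no order as claimed, it would be an acyclicity test by
Proposition~\ref{prop:acyc}. For large $n$, this contradicts
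Theorem~\ref{thm:test}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}\small

\item Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures.
\emph{Annals of Pure and Applied Logic}, \textbf{24}(1), 1--48.

\item Ajtai, M., \& Fagin, R. (1990). Reachability is harder for directed than
for undirected finite graphs. \emph{Journal of Symbolic Logic}, \textbf{55}(1),
113--150.

\item Brewka, G., \& Eiter, T. (1999). Preferred answer sets for extended logic
programs. \emph{Artificial Intelligence}, \textbf{109}(1--2), 297--356.

\item Delgrande, J., Schaub, T., \& Tompits, H. (2003). A framework for
compiling preferences in logic programs. \emph{Theory and Practice of Logic
Programming}, \textbf{3}(2), 129--187. arXiv:cs/0203005.

\item Eiter, T., Faber, W., Leone, N., \& Pfeifer, G. (2003). Computing
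preferred answer sets by meta-interpretation in answer set programming.
\emph{Theory and Practice of Logic Programming}, \textbf{3}(4--5), 463--498.

\item Emdin, G., Kulikov, A., Mihajlin, I., \& Slezkin, N. (2022). CNF
encodings of parity. \emph{Proceedings of MFCS 2022}. arXiv:2203.01082.

\item Fages, F. (1994). Consistency of Clark's completion and existence of
stable models. \emph{Journal of Methods of Logic in Computer Science},
\textbf{1}, 51--60.

\item Furst, M., Saxe, J., \& Sipser, M. (1984). Parity, circuits, and the
polynomial-time hierarchy. \emph{Mathematical Systems Theory}, \textbf{17},
13--27.

\item Gebser, M., Janhunen, T., \& Rintanen, J. (2020). Declarative encodings
of acyclicity properties. \emph{Journal of Logic and Computation},
\textbf{30}(4), 923--952.

\item Gelfond, M., \& Lifschitz, V. (1991). Classical negation in logic
programs and disjunctive databases. \emph{New Generation Computing},
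\textbf{9}, 365--385.

\item Hecher, M. (2022). Treewidth-aware reductions of normal ASP to SAT: Is
normal ASP harder than SAT after all? \emph{Artificial Intelligence},
\textbf{304}, 103651.

\item Janhunen, T. (2006). Some (in)translatability results for normal logic
programs and propositional theories. \emph{Journal of Applied Non-Classical
Logics}, \textbf{16}(1--2), 35--86.

\item Janota, M., Grigore, R., \& Manquinho, V. (2017). On the quest for an
acyclic graph. arXiv:1708.01745.

\item Lifschitz, V., \& Razborov, A. (2006). Why are there so many loop
formulas? \emph{ACM Transactions on Computational Logic}, \textbf{7}(2),
261--268.

\item Lifschitz, V., \& Turner, H. (1994). Splitting a logic program.
\emph{Proceedings of ICLP'94}, 23--37.

\item Niemel\"a, I. (2008). Stable models and difference logic. \emph{Annals of
Mathematics and Artificial Intelligence}, \textbf{53}, 313--329.

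\item Paturi, R., Pudl\'ak, P., \& Zane, F. (1999). Satisfiability coding
lemma. \emph{Chicago Journal of Theoretical Computer Science}, Article~11.

\item Rankooh, M.~F., \& Rintanen, J. (2022). Propositional encodings of
acyclicity and reachability by using vertex elimination. \emph{Proceedings of
AAAI 2022}. arXiv:2105.12908.

\item Schaub, T., \& Wang, K. (2001). A comparative study of logic programs
with preference. \emph{Proceedings of IJCAI 2001}, 597--602.

\item Wang, K., Zhou, L., \& Lin, F. (2000). Alternating fixpoint theory for
logic programs with priority. \emph{Proceedings of CL 2000}, Lecture Notes in
Computer Science, vol.~1861, 164--178.

\end{list}

\end{document}
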